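\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[scale={0.74,0.78}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\rr}{\operatorname{rr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Exact Depth of Neural Networks for Rotation-Invariance Approximation and Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Radial functions are easy for neural networks with a few hidden layers and hard for networks with one. We determine the number of hidden layers needed by every entire rotation-invariant function of a high-dimensional point cloud. It is one more than a combinatorial index of the diagrams in the Taylor series of the function. With that many layers, sigmoidal nets with tree structure attain approximation and learning rates whose exponents do not depend on the dimension, and polynomial size gives an error below every inverse power of the dimension. With one layer less, no net of polynomial size reaches this accuracy, even with dense connections and exponentially large weights. Each of the depths $1,2,3,\dots,\infty$ occurs. For polynomial invariants, the same index gives the exact depth with no bound on the weights.

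\medskip
{\bf Keywords:} Deep nets, rotation-invariance, depth hierarchy, point clouds, learning theory
\end{abstract}

\section{Introduction}

A common explanation of the success of deep learning is that additional layers let a network exploit features of the data. To make this precise, one should be able to say how many layers a given feature requires. Most known answers only distinguish nets with one hidden layer (shallow nets) from all the others.

Rotation-invariance is the standard example. It is basic to the processing of point clouds \cite{Qi} and of particle data \cite{KMT}, and it underlies many separations of one hidden layer from two \cite{ES,Daniely,SES,BGO}. Chui, Lin and Zhou \cite{CLZ} proved that sigmoidal nets with tree structure, four hidden layers and $n$ polynomially bounded parameters approximate $r$-smooth radial functions on $\R^d$ at the rate $n^{-r}$, while shallow nets cannot beat $n^{-r/(d-1)}$. They concluded that rotation-invariance makes depth necessary. Their lower bound for deep nets comes from covering numbers and has the same order at every fixed depth. It therefore leaves open how much depth is necessary, and whether any fixed depth is enough for rotation-invariance in general.

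To study this question one has to go beyond a single vector, whose only invariant is its length. Let $\mathbb B^N$ be the closed unit ball of $\R^N$. A point cloud is a matrix
$$
X\in\Omega_N:=(\mathbb B^N)^N\subset\R^{N\times N}
$$
with rows ${\bf x}_1,\dots,{\bf x}_N$. We consider functions of $X$ that are unchanged when the points are relabelled, or when one orthogonal map is applied to all of them. Averages of radial functions, pair potentials, iterated kernel averages and spectral statistics of the covariance matrix are of this kind. The Taylor series of such a function $f$ is a sum over diagrams, and we attach to these diagrams an index $\nu(f)\in\{0,1,\dots,\infty\}$.

We show that $f$ needs exactly $\nu(f)+1$ hidden layers. First, we prove a lower bound for all nets with at most $\nu(f)$ hidden layers. Second, we construct tree nets with one more layer whose approximation rates have dimension-independent exponents. Third, we derive the corresponding rates for empirical risk minimization (ERM). Section \ref{S2} states these results and compares them with earlier work. Section \ref{S3} develops the tools, which concern high-order derivatives of deep nets and a product gate with small weights. Section \ref{S4} proves the main results, and Section \ref{S5} proves a combinatorial lemma used there.

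\section{Main Results}\label{S2}

Throughout, $N\ge2$, and $\dist$ is the distance in $L_\infty(\Omega_N)$. Constants never depend on $N$.

\subsection{Deep nets and rotation-invariant functions}

\begin{definition}
A net of depth $L\ge1$ has its neurons arranged in $L$ hidden layers. Each neuron applies the activation function $\phi$ to an affine combination of the input coordinates and of the neurons in earlier layers. The output is an affine combination of the inputs and of all neurons. We write $\mathcal H_{L,n,\mathcal R}$ for the set of such functions on $\Omega_N$ with at most $n$ neurons and all parameters bounded in modulus by $\mathcal R\le\infty$.

The net has tree structure if only the first layer reads the input, and each neuron feeds a single neuron of the next layer (the output, for the last layer). We write $\mathcal T_{L,n}$ for the set of tree nets in $\mathcal H_{L,n,n}$ with at most $n$ nonzero parameters.
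\end{definition}

A \emph{diagram} $G$ is a finite nonempty bipartite multigraph without isolated nodes, taken up to isomorphism. Its two kinds of nodes are called \emph{points} and \emph{bonds}, its edges are called \emph{legs}, and every bond has exactly two legs. Let $|G|$ be the number of bonds and $v(G)$ the number of points. For a leg $\lambda$, let $p(\lambda)$ be its point and $b(\lambda)$ its bond. Define
\begin{equation}\label{PG}
P_G(X):=N^{-v(G)}\sum_{\iota}\ \prod_{\lambda}X_{\iota(p(\lambda)),\,\iota(b(\lambda))},
\end{equation}
where $\iota$ runs over all maps from the nodes to $\{1,\dots,N\}$. Summing over the index of a bond produces an inner product ${\bf x}_i\cdot{\bf x}_j$. Thus $P_G$ is an average of products of $|G|$ inner products, and $|P_G|\le1$ on $\Omega_N$. For example, one point carrying all legs of $k$ bonds gives $N^{-1}\sum_i|{\bf x}_i|^{2k}$. By the first fundamental theorem for the orthogonal group \cite{Weyl}, the constants and the $P_G$ span all invariant polynomials. Similar expansions are used in \cite{KMT}.

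\begin{definition}
An entire invariant is a sequence $f=(f_N)$ of functions
$$
f_N=c_\emptyset+\sum_Gc_GP_G\qquad\mbox{on }\Omega_N,
$$
with real coefficients independent of $N$, such that
$\|f\|_R:=1+|c_\emptyset|+\sum_G|c_G|R^{|G|}$ is finite for every $R\ge1$.
\end{definition}

These functions are bounded and Lipschitz uniformly in $N$. Their depth is governed by the following notion.

\begin{definition}\label{Dnest}
Fix an integer $a\ge2$ and a diagram. A cell of level $1$ is a single bond. A cell of level $j+1$ is a connected set of nodes that contains $a$ disjoint cells of level $j$. An $a$-fold nest of height $L$ is a collection of $a$ disjoint cells of level $L$.

The nesting index $\nu(\mathcal G)$ of a family $\mathcal G$ of diagrams is the supremum of those $L$ such that, for every $a$, some member of $\mathcal G$ contains an $a$-fold nest of height $L$. It is $0$ if there is no such $L$. We put $\nu(f):=\nu(\{G:c_G\ne0\})$.
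\end{definition}

The index is $0$ exactly when $f$ has finitely many diagrams. Here are examples with the other values.

\emph{(a) Radial functions and pair potentials.} Every cell of level $2$ contains a point. So $\nu=1$ for any infinite family with a bounded number of points. This covers $N^{-1}\sum_ig(|{\bf x}_i|^2)$ for non-polynomial entire $g$, and $N^{-2}\sum_{i,j}e^{-|{\bf x}_i-{\bf x}_j|^2}$.

\emph{(b) Pooled radial functions.} The diagrams of $\exp\big(N^{-1}\sum_i(e^{|{\bf x}_i|^2}-1)\big)$ are all disjoint unions of one-point diagrams. Hence $\nu=2$.

\emph{(c) Iterated kernel averages.} For $h\ge1$, put $u_0=0$ and
$$
u_{j+1}({\bf x})=\frac1N\sum_i(e^{{\bf x}\cdot{\bf x}_i}-1)e^{u_j({\bf x}_i)},\qquad f_N=\frac1N\sum_ie^{u_h({\bf x}_i)}.
$$
All coefficients are nonnegative, and replacing every inner product by $R$ shows that $\|f\|_R<\infty$. The diagrams are the rooted trees of height at most $h$ in which each edge is replaced by one or more bonds. Call a subtree, together with the bonds to its parent, a branch. In the complete tree with $a$ children per inner point and $a$ bonds per edge, a branch of height $j$ is a cell of level $j+2$. Conversely, by induction, no branch of height $j$ contains two disjoint cells of level $j+2$, since one of them would miss the top point and lie in a lower branch. Hence $\nu=h+1$.

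\emph{(d) Spectral statistics.} Repeated division into $a$ equal subpaths shows that
\begin{equation}\label{path}
\mbox{a path with $2a^L$ nodes contains an $a$-fold nest of height $L$.}
\end{equation}
If $g$ is entire and not a polynomial, with $g(0)=0$, the diagrams of $\operatorname{tr}g(N^{-1}X^TX)$ include arbitrarily long cycles. Hence $\nu=\infty$.

\subsection{Lower bounds for approximation by deep nets}

Our lower bound needs only a weak condition on the activation function.

\begin{assumption}\label{A1}
The function $\phi$ is Lipschitz on $\R$, and there is $c>0$ with the following property. For every integer $\ell\ge2$, some piecewise polynomial with at most $\ell^c$ pieces, of degree at most $\ell^c$, differs from $\phi$ by at most $e^{-\ell}$ on $[-e^\ell,e^\ell]$.
\end{assumption}

The logistic, hyperbolic tangent, arctan and Gompertz functions considered in \cite{CLZ} satisfy this condition, as do ReLU and softplus. One uses Taylor polynomials on short intervals, or on dyadic intervals for arctan.

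\begin{theorem}\label{T1}
Let $\phi$ satisfy Assumption \ref{A1}, let $f$ be an entire invariant, and let $1\le L\le\nu(f)$. For every $A\ge1$ there is $K$ such that, for all large $N$,
\begin{equation}\label{lower}
\dist\big(f_N,\ \mathcal H_{L,\,N^A,\,\exp(N^A)}\big)\ge N^{-K}.
\end{equation}
More precisely, there is a cube $I_N\subset\Omega_N$ such that every net $F$ in this class satisfies $|F-f_N|\ge N^{-K}$ on at least a quarter of $I_N$.
\end{theorem}

The bound allows skip connections, shared neurons and weights far larger than the polynomial ones of \cite{CLZ}.

\subsection{Approximation rates and the exact depth}

For the constructions we use the following condition.

\begin{assumption}\label{A2}
We have $\phi(t)\to0$ as $t\to-\infty$ and $\phi(t)\to1$ as $t\to\infty$. For some $\eta,C>0$, the function $\phi$ is holomorphic on the strip $|\operatorname{Im}z|\le\eta$ and satisfies $|\phi'(z)|\le Ce^{-\eta|z|}$ there.
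\end{assumption}

This holds for $1/(1+e^{-t})$, $(1+\tanh t)/2$ and $e^{-e^{-t}}$. It implies Assumption \ref{A1}: use constants outside an interval of length $O(\ell)$, and Taylor polynomials of degree $O(\ell)$ on pieces of length $\eta$ inside it.

\begin{theorem}\label{T2}
Let $\phi$ satisfy Assumption \ref{A2}, let $f$ be an entire invariant, and let $L>\nu(f)$. There is $A\ge2$ such that for every $r>0$,
\begin{equation}\label{upper}
\dist(f_N,\mathcal T_{L,n})\le C_r\left(\frac{N^A}{n}\right)^r\qquad\mbox{for all }n,N.
\end{equation}
\end{theorem}

Taking $n=\lceil N^{A+1}\rceil$ in (\ref{upper}) and comparing with (\ref{lower}) gives the exact depth.

\begin{corollary}\label{C1}
Under Assumption \ref{A2}, the following are equivalent for an entire invariant $f$ and $L\ge1$.
\begin{enumerate}
\item[(i)] $L\ge\nu(f)+1$.
\item[(ii)] For some $A$, tree nets of depth $L$ attain the rate (\ref{upper}) for every $r$.
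\item[(iii)] For some $A$, the distance from $f_N$ to $\mathcal H_{L,N^A,\exp(N^A)}$ tends to zero faster than every power of $N$.
\end{enumerate}
\end{corollary}

Thus example (a) needs exactly two hidden layers, (b) needs three, and (c) needs $h+2$. No fixed depth suffices for (d). In particular, any two consecutive depths of sigmoidal nets are separated superpolynomially, by a bounded, Lipschitz, analytic and rotation-invariant function on a bounded domain.

The construction in \cite{CLZ} rests on a further fact: a fixed number of neurons reproduces $|{\bf x}|^2$ to any accuracy, at the price of growing weights. We say that a family $\mathcal G$ of diagrams is \emph{realizable at depth $L$} if there is $A$ such that every $G\in\mathcal G$ has a constant $C_G$ with
$$
\dist\big(P_G,\mathcal H_{L,\,C_GN^A,\,\infty}\big)=0\qquad\mbox{for all }N.
$$
In this setting no bound on the parameters is needed.

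\begin{theorem}\label{T3}
Let $\phi$ be infinitely differentiable, not a polynomial, and definable in an o-minimal expansion of the real field. A family $\mathcal G$ is realizable at depth $L$ if and only if $L\ge\nu(\mathcal G)+1$. In that case tree nets suffice.
\end{theorem}

All four activation functions of \cite{CLZ} are definable in the o-minimal structure $\R_{\rm an,exp}$ \cite{DMM}.

We now compare these results with earlier work. The separations in \cite{CLZ,ES,Daniely,SES,BGO} have one hidden layer on the weak side. For larger depths, Telgarsky \cite{Telgarsky} uses rapidly oscillating targets and semi-algebraic activations. Safran \cite{Safran} proves an exponential depth hierarchy for ReLU nets. Ren, Wang and Lee \cite{RWL} separate constant from logarithmic depth for smooth activations, when the weights are bounded by a small power of the dimension. Those papers exhibit particular hard targets. Corollary \ref{C1} gives the exact depth of each member of a general class, for sigmoidal nets with weights up to exponential size.

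Several ideas in the proofs come from elsewhere. Taylor coefficients were used to bound the size of shallow nets in \cite{LTR,RT}. The rank measure of Section \ref{S31}, with blocks of two unequal sizes, is due to Limaye, Srinivasan and Tavenas \cite{LST}, who also used nested contractions to obtain a depth hierarchy for algebraic circuits; see also \cite{BDS}. Proposition \ref{P1} is a version of their argument. The principle that a combination of diagram polynomials is as hard as its hardest term is that of \cite{CDM}, and routing indices through connected sets is as in \cite{Marx}. For \emph{monotone} arithmetic circuits, where cancellation is forbidden, the complexity of graph homomorphism polynomials is determined by tree decompositions \cite{KPR}, also at bounded depth \cite{BCCD}. The contribution here is the classification by $\nu$ for nets with arbitrary cancellation, together with its validity for approximation.

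Two limitations should be noted. The exponents $A$ and $K$ that we obtain are far from sharp. Also, $K$ grows with $A$ in Theorem \ref{T1}, so the superpolynomial separation occurs at superpolynomially small error. At a fixed polynomial accuracy, superpolynomial lower bounds for well-behaved targets beyond small depth run into open problems of circuit complexity \cite{VRPS}, and we claim none.

\subsection{Learning rate analysis for empirical risk minimization}

Let $(X_i,y_i)_{i=1}^m$ be independent samples from a probability measure $\rho$ on $\Omega_N\times[-M,M]$, with regression function $f_\rho$. Write $\mathcal E(F)=\int(F(X)-y)^2d\rho$. Let $f_{D,n}$ minimize $\sum_i(F(X_i)-y_i)^2$ over $\mathcal T_{L,n}$, and let $\pi_M$ denote truncation to $[-M,M]$.

\begin{theorem}\label{T4}
Let $\phi$ satisfy Assumption \ref{A2}. Suppose that $f_\rho=f_N$ for an entire invariant $f$, and that $M\ge\|f\|_1$.

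(i) If $L>\nu(f)$, let $A$ be as in Theorem \ref{T2}. For $r>0$, $m\ge N^A$ and $n=\lceil N^A(m/N^A)^{1/(2r+1)}\rceil$,
$$
E\{\mathcal E(\pi_Mf_{D,n})-\mathcal E(f_\rho)\}\le C_r'\left(\frac{N^A}m\right)^{\frac{2r}{2r+1}}\log m,
$$
whatever the distribution of $X$.

(ii) If $L\le\nu(f)$, then for every $A\ge1$ there is $K$ such that, for large $N$ and $X$ uniformly distributed on $I_N$, every $F\in\mathcal H_{L,N^A,\exp(N^A)}$ satisfies $\mathcal E(\pi_MF)-\mathcal E(f_\rho)\ge N^{-2K}/4$.
\end{theorem}

The exponent in (i) is the one obtained for radial functions in \cite{CLZ}. The bound in (ii) applies to every algorithm with outputs in that class, for every sample size.

\section{Derivatives of Deep Nets and the Product Gate}\label{S3}

We arrange certain derivatives of a function at one point into a square matrix. This matrix is singular for small nets of depth $L$, and it is a multiple of the identity for an invariant with a nest of height $L$. We then show how to pass from function values to derivatives. The last subsection supplies the gate used in the constructions.

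\subsection{A rank bound for deep nets}\label{S31}

Fix integers $L,Q\ge1$. Put $s_{-1}=s_0=a_1=1$ and
$$
s_j=s_{j-2}+a_js_{j-1},\qquad a_{j+1}=4Qs_j\qquad(1\le j\le L),\qquad s_{L+1}=a_{L+1}s_L.
$$
Since $s_1=2$ and $s_{j+1}\le5Qs_j^2$, we have
\begin{equation}\label{abound}
a_{j+1}+1\le5Qs_j\le(10Q)^{2^{j-1}}\qquad(1\le j\le L).
\end{equation}
Next, run the Euclidean algorithm backwards:
$$
w_{L+1}=0,\qquad w_L=1,\qquad w_{j-1}=a_jw_j+w_{j+1}\qquad(j=L,\dots,1).
$$

\begin{lemma}\label{Lgap}
If $1\le j\le L$ and $x,y$ are integers with $0<x+y<s_j$, then $|xw_0-yw_1|\ge w_0/(2s_j)$.
\end{lemma}

{\bf Proof.} Put $g_{-1}=(1,0)$, $g_0=(0,1)$ and $g_i=g_{i-2}+a_ig_{i-1}$ for $1\le i\le L$. The coordinates of $g_i$ sum to $s_i$, and the form $xw_0-yw_1$ takes the value $(-1)^{i+1}w_{i+1}$ at $g_i$. Two consecutive vectors form a basis of $\mathbb Z^2$, so $(x,y)=\mu g_{j-1}+\mu'g_j$ with integers $\mu,\mu'$.

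Since $0<\mu s_{j-1}+\mu's_j<s_j$, either $\mu\ge1$ and $\mu'\le0$, or $\mu\le-1$ and $\mu'\ge1$. In both cases
$$
|xw_0-yw_1|=|\mu w_j-\mu'w_{j+1}|\ge w_j.
$$
The recursions show that $s_iw_i+s_{i-1}w_{i+1}$ is constant for $0\le i\le L$. Hence $w_0\le s_jw_j+s_{j-1}w_{j+1}\le2s_jw_j$. $\Box$

\medskip
Fix an integer $q\ge1$. A \emph{probe} is a finite set $\Lambda$ in which each $\lambda$ has a weight $w(\lambda)\in\{w_0,-w_1,0\}$ and a list of $q^{|w(\lambda)|}$ directions in the input space. We call $\lambda$ \emph{active} if $w(\lambda)\ne0$.

Given a smooth $F$, a point $X_0$ and a nonempty $S\subset\Lambda$, define a matrix $M_S(F)$ as follows. A row selects one direction for each $\lambda\in S$ of positive weight. A column does the same for those of negative weight. An inactive $\lambda$ has only one direction. The entry is the derivative of $F$ at $X_0$, of order $|S|$, along all these directions. Put
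$$
\rr_S(F):=q^{-\frac12\sum_{\lambda\in S}|w(\lambda)|}\operatorname{rank}M_S(F).
$$
The rank is at most the number of rows and at most the number of columns, so
\begin{equation}\label{imb}
\rr_S(F)\le q^{-\frac12\left|\sum_{\lambda\in S}w(\lambda)\right|}\le1.
\end{equation}

\begin{proposition}\label{P1}
Let $\Lambda$ have $s_{L+1}$ active elements, and let $B$ be the number of partitions of $\Lambda$. Let $F$ be a net of depth $L$ with at most $n$ neurons, $n\ge1$. Its parameters are arbitrary, and each neuron may have its own smooth activation function. Then, at every point $X_0$,
$$
\rr_\Lambda(F)\le(Bn)^Lq^{-Qw_0}.
$$
\end{proposition}

{\bf Proof.} Let $V_j$ be the span of the affine functions and of the neurons in the first $j$ layers. We prove by induction on $0\le j\le L$ that
\begin{equation}\label{ind}
\rr_S(H)\le(Bn)^jq^{-Qw_0}\quad\mbox{if $H\in V_j$ and $S$ has at least $s_{j+1}$ active elements.}
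\end{equation}
For affine $H$ the matrix vanishes, because $s_1=2$. This settles $j=0$.

Let $j\ge1$. A neuron in the first $j$ layers has the form $\psi\circ H$ with $H\in V_{j-1}$. By Fa\`a di Bruno's formula, with the natural identification of rows and columns,
$$
M_S(\psi\circ H)=\sum_{\pi}\psi^{(|\pi|)}(H(X_0))\bigotimes_{T\in\pi}M_T(H),
$$
where $\pi$ runs over the partitions of $S$. Rank is subadditive, and multiplicative under tensor products. Therefore
$$
\rr_S(\psi\circ H)\le\sum_\pi\prod_{T\in\pi}\rr_T(H).
$$
If some part of $\pi$ has at least $s_j$ active elements, the product is at most $(Bn)^{j-1}q^{-Qw_0}$, by induction and (\ref{imb}). Otherwise at least $s_{j+1}/s_j\ge4Qs_j$ parts contain an active element. By Lemma \ref{Lgap} and (\ref{imb}), each of them contributes a factor at most $q^{-w_0/(4s_j)}$, so the product is at most $q^{-Qw_0}$. Summing over at most $B$ partitions and $n$ neurons gives (\ref{ind}). $\Box$

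\subsection{Nests give derivatives of full rank}

\begin{proposition}\label{P2}
Let $f$ be an entire invariant and let $G$ be a diagram with $k$ bonds and $c_G\neq0$. Suppose that $G$ contains an $a$-fold nest of height $L$, with $a\ge(10Q)^{2^{L-1}}$. There is $c>0$ such that, for all large $N$, every net $F$ as in Proposition \ref{P1} with at most $cN^{Q/L^2}$ neurons satisfies
\begin{equation}\label{jet}
\max_{|\alpha|=2k}|\partial^\alpha F(X_0)-\partial^\alpha f_N(0)|\ge|c_G|N^{-8k}\qquad\mbox{for every }X_0.
\end{equation}
\end{proposition}

{\bf Proof.} The probe will be the set $\Lambda$ of the $2k$ legs of $G$. We choose its weights, then its directions, and then compute the matrix of $f_N$.

{\it Step 1: Weights and digits.} A group of type $-1$ is a single positive block with $w_0$ slots. A group of type $0$ is a single negative block with $w_1$ slots. For $1\le j\le L$, a group of type $j$ consists of one group of type $j-2$ and $a_j$ groups of type $j-1$. It has $s_j$ blocks.

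We match slots inductively, so that a group of type $j$ is left with $w_{j+1}$ free slots, all in blocks of sign $(-1)^{j+1}$. Namely, we match the $a_jw_j$ free slots of its subgroups of type $j-1$ with as many of the $w_{j-1}$ free slots of its subgroup of type $j-2$. Each such pair is called a \emph{digit} created by the group. A group creates at most $w_{j-1}\le w_0$ digits.

Take $a_{L+1}$ groups of type $L$. They have $s_{L+1}$ blocks in all and no free slot. Let $\mathcal D$ be the set of their digits. Each digit belongs to one positive and one negative block.

Now place the groups of type $L$ in distinct cells of the nest, and continue recursively. A group of type $1$ has two blocks and lies in a cell of level $1$; put these blocks on the two legs of that bond. A group of type $j\ge2$ lies in a cell of level $j$. By (\ref{abound}), this cell contains $a_j+1$ disjoint cells of level $j-1$. Use $a_j$ of them for the subgroups of type $j-1$. Put the subgroup of type $j-2$ in a cell of level $j-2$ inside the last one or, if $j=2$, on one leg of that bond.

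Distinct blocks now lie on distinct legs. Give these legs the weight $w_0$ or $-w_1$ according to the sign of the block, and give the other legs weight $0$. Let $\mathcal D_\lambda$ be the set of the $|w(\lambda)|$ digits of the block on $\lambda$; it is empty for an inactive leg.

For a node $u$, let $\mathcal D(u)$ be the set of digits created by groups whose cell contains $u$. The construction has three properties:
\begin{itemize}
\item $|\mathcal D(u)|\le Lw_0$, since the groups whose cell contains $u$ have distinct types;
\item $\mathcal D_\lambda\subset\mathcal D(b(\lambda))$;
\item for each digit, the nodes $u$ for which it belongs to $\mathcal D(u)$ form a nonempty connected set.
\end{itemize}

{\it Step 2: Directions.} Let $q$ be the largest integer with $2k4^kq^{Lw_0}\le N$, and write $[q]=\{1,\dots,q\}$. For a point $p$, let $\Sigma_p$ be the set of sign vectors $\sigma=(\sigma_\lambda)_{p(\lambda)=p}$ with product $1$. Label distinct rows of the input matrix by the triples $(p,\xi,\sigma)$, with $\xi\in[q]^{\mathcal D(p)}$ and $\sigma\in\Sigma_p$. Label distinct columns by the pairs $(b,\xi')$, with $b$ a bond and $\xi'\in[q]^{\mathcal D(b)}$. The choice of $q$ leaves room for this.

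For a leg $\lambda$ and $z\in[q]^{\mathcal D_\lambda}$, define the direction $\Xi_{\lambda,z}\in\R^{N\times N}$ as follows. Its entry in row $(p(\lambda),\xi,\sigma)$ and column $(b(\lambda),\xi')$ is $\sigma_\lambda$, provided that $\xi$ and $\xi'$ agree on their common digits and $\xi'$ extends $z$. All other entries are $0$.

{\it Step 3: The matrix of $f_N$ at the origin.} Only diagrams $G'$ with $k$ bonds contribute to derivatives of order $2k$ at $0$. Choose $z_\lambda$ for each $\lambda$, and write $\Xi_\lambda=\Xi_{\lambda,z_\lambda}$. By (\ref{PG}), the derivative of $P_{G'}$ along these directions is
$$
N^{-v(G')}\sum_\tau\sum_\iota\prod_{\lambda'}\big(\Xi_{\tau(\lambda')}\big)_{\iota(p(\lambda')),\,\iota(b(\lambda'))},
$$
where $\tau$ runs over the bijections from the legs $\lambda'$ of $G'$ to those of $G$.

Different nodes of $G$ use disjoint sets of rows or columns. So $\tau$ contributes only if it sends the legs at each point or bond of $G'$ to legs at a single point or bond of $G$. For a bond, the image then consists of both legs of a bond. For a point, let the image be a nonempty set $S$ of legs at $p$. Summation over the index of that point produces the factor $\sum_{\sigma\in\Sigma_p}\prod_{\lambda\in S}\sigma_\lambda$, which vanishes unless $S$ contains every leg at $p$. Hence only isomorphisms $\tau:G'\to G$ contribute, and they contribute equally.

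For an isomorphism, the sum over $\iota$ equals $\prod_p|\Sigma_p|$ times the number of families $\xi_u\in[q]^{\mathcal D(u)}$ that agree along every leg and extend every $z_\lambda$. By connectedness, families that agree along every leg correspond bijectively to elements of $[q]^{\mathcal D}$. A row of $M_\Lambda$ prescribes all the digits, and so does a column. Thus the number is $1$ if they prescribe the same values, and $0$ otherwise. Consequently, at the origin,
$$
M_\Lambda(f_N)=\gamma\,{\rm Id},\qquad|\gamma|\ge|c_G|N^{-2k},
$$
where the identity matrix has order $q^{|\mathcal D|}\le q^{2kw_0}\le N^{2k}$.

{\it Step 4: Comparison.} We have $q^{w_0}\ge c'N^{1/L}$ for some $c'>0$. So if $c$ is small, Proposition \ref{P1} gives $\rr_\Lambda(F)<1$, that is, $M_\Lambda(F)$ is singular. Then $M_\Lambda(F)-\gamma\,{\rm Id}$ has operator norm at least $|\gamma|$, and one of its entries has modulus at least $|c_G|N^{-4k}$. This entry is a sum of at most $N^{4k}$ terms $\pm(\partial^\alpha F(X_0)-\partial^\alpha f_N(0))$. This proves (\ref{jet}). $\Box$

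\subsection{From function values to derivatives}

Nets with large weights can have enormous derivatives. However, (\ref{jet}) holds at every point, so it is enough to find one point where a small error has small derivatives.

\begin{lemma}\label{Lder}
Let $I\subset\R^d$ be an axis-parallel cube of side $h$, and let $E_\beta$, $|\beta|\le s$, be measurable functions on $I$, indexed by multi-indices. Suppose that, for $|\beta|<s$ and each unit coordinate vector $e$, every segment of $I$ parallel to $e$ can be divided into at most $J$ intervals (possibly points), in the interior of each of which $E_\beta$ is monotone and $C^1$, with derivative $E_{\beta+e}$. If $|E_0|\le\delta$ on at least three quarters of $I$, where $\delta>0$, then at some point of $I$
$$
|E_\alpha|\le(4sJd^s/h)^s\,\delta\qquad\mbox{for all }|\alpha|=s.
$$
\end{lemma}

{\bf Proof.} Put $\Gamma=4sJd^s$ and $\delta_j=(\Gamma/h)^j\delta$. Fix $\beta$ with $|\beta|=j<s$, and fix $e$. On each interval of monotonicity, the integral of $|E_{\beta+e}|$ over $\{|E_\beta|\le\delta_j\}$ is at most $2\delta_j$. By Markov's inequality and Fubini's theorem, the set
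$$
\{|E_\beta|\le\delta_j,\ |E_{\beta+e}|>\delta_{j+1}\}
$$
occupies a fraction at most $2J/\Gamma$ of $I$. There are at most $sd^s$ pairs $(\beta,e)$, so these sets cover at most half of $I$. Any point outside them with $|E_0|\le\delta$ has the required property, by induction on $|\beta|$. $\Box$

\subsection{A product gate with small weights}

The product gate of \cite{CLZ} has weights of order $\delta^{-6}$ at accuracy $\delta$. We need an arbitrarily small exponent, and control of the dependence on the number of factors.

\begin{proposition}\label{P3}
Under Assumption \ref{A2}, for every $\kappa>0$ there is $C$ with the following property. For every integer $t\ge1$ and $0<\delta<1$, some shallow net approximates $y_1\cdots y_t$ within $\delta$ on $[-2,2]^t$. Its inner weights are $\pm1$, its output has no affine term, and both its number of neurons and its other parameters are bounded by $C^t\delta^{-\kappa}$.
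\end{proposition}

{\bf Proof.} The function $\psi(u)=\phi(u+1)-\phi(u)$ has integral $1$ and is $O(e^{-\eta|u|})$ in the strip. So $\Psi(\zeta)=\int_\R\psi(u)e^{-\zeta u}du$ is holomorphic for $|\zeta|<\eta$, and $\Psi(0)=1$. Choose $0<\theta\le\min(1,\kappa)\eta/2$ so that $|\Psi|\ge1/2$ for $|\zeta|\le\theta$. The real polynomial
$$
p_t(u)=\frac1{2\pi i}\int_{|\zeta|=\theta}\frac{e^{\zeta u}}{\Psi(\zeta)\zeta^{t+1}}\,d\zeta
$$
satisfies $|p_t(u)|\le2\theta^{-t}e^{\theta|u|}$ for complex $u$. Since $\int\psi(x-u)e^{\zeta u}du=e^{\zeta x}\Psi(\zeta)$, we have
$$
\frac{x^t}{t!}=\int_\R\psi(x-u)p_t(u)\,du.
$$
For real $|x|\le2t$, the integrand is holomorphic and bounded by $C_1^te^{-\eta|u|/2}$ in the strip. By Poisson summation and a shift of contour (see \cite{TW}), the trapezoidal rule with step $1/\ell$ has error at most $C_2^te^{-2\pi\eta\ell}$. Discarding the nodes with $|u|>\ell$ gives
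$$
\Big|\frac{x^t}{t!}-\frac1\ell\sum_{|j|\le\ell^2}p_t(j/\ell)\,\psi(x-j/\ell)\Big|\le C_3^te^{-\eta\ell/2},\qquad|x|\le2t.
$$
We may assume $C_3\ge1$. Take $\ell=\lceil(2/\eta)\log(C_3^t/\delta)\rceil$. Then the error is at most $\delta$, and the coefficients are at most $C_4^t\delta^{-\kappa}$. Insert this approximation in the polarization identity
$$
y_1\cdots y_t=2^{-t}\sum_{\sigma\in\{\pm1\}^t}\sigma_1\cdots\sigma_t\,\frac{(\sigma\cdot y)^t}{t!}.
$$
The result has $2^{t+1}(2\ell^2+1)$ neurons and biases at most $\ell+1$, which gives the stated bounds. $\Box$

\section{Proofs of Main Results}\label{S4}

\subsection{Proof of Theorem \ref{T1}}

We may assume that $A$ is an integer. Put $Q=(A+1)L^2$. A nest contains nests of all smaller heights and $L\le\nu(f)$, so there is a diagram $G$ as in Proposition \ref{P2}. Let $k=|G|$. Below, $N$ is large and $F\in\mathcal H_{L,N^A,\exp(N^A)}$ is arbitrary.

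{\it Step 1: Replacing the activation function.} Take the piecewise polynomial $\tilde\phi$ of Assumption \ref{A1} with $\ell=N^{A+2}$, and extend its outer pieces to infinity. Let $\tilde F$ be the net with the parameters of $F$ and activation $\tilde\phi$. Since $\phi$ is Lipschitz, each layer increases the bounds on values and on errors by a factor $O(N^{A+2}e^{N^A})$. By induction over the layers, all arguments of activation functions stay in $[-e^\ell,e^\ell]$, and
\begin{equation}\label{surr}
|F-\tilde F|\le e^{N^{A+1}}e^{-\ell}\le e^{-N}\qquad\mbox{on }\Omega_N.
\end{equation}

{\it Step 2: Counting pieces.} For $X\in\Omega_N$, let $F^X$ be the net obtained by giving each neuron, as its activation function, the polynomial piece of $\tilde\phi$ that it uses at $X$. Then $F^X(X)=\tilde F(X)$, and Proposition \ref{P2} applies to $F^X$.

Let $D=\lceil\ell^c\rceil$. Consider an interval of a line on which the pieces used by the first $j-1$ layers do not change. There, the argument of a neuron in layer $j$ is a polynomial of degree at most $D^{j-1}$. It is either constant or takes each breakpoint of $\tilde\phi$ as a value at most $D^{j-1}$ times. So, as in \cite{Telgarsky}, each line is divided into at most $(3N^AD^L)^L$ intervals on which the polynomial $F^X$ does not depend on $X$. Its degree is at most $D^L$.

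Put $\bar f=c_\emptyset+\sum_{|G'|\le k}c_{G'}P_{G'}$ and
$$
E_\beta(X):=\big(\partial^\beta(F^X-\bar f)\big)(X),\qquad|\beta|\le2k,
$$
where the polynomial $F^X-\bar f$ is first differentiated and then evaluated at $X$. Cut the above intervals further at the isolated zeros of $E_{\beta+e}$. We see that the hypothesis of Lemma \ref{Lder} on segments holds on every axis-parallel cube in $\Omega_N$, with $d=N^2$, $s=2k$ and $4sJd^s\le N^{K_1}$. Here $K_1$ depends only on $A,L,k$ and $\phi$.

{\it Step 3: The contradiction.} Let $h=N^{-K_2}$ with $K_2=kK_1+5k+1$, and let $I_N=[0,h]^{N\times N}\subset\Omega_N$. On this cube $|P_{G'}|\le(Nh^2)^{|G'|}$, so
$$
|f_N-\bar f|\le\|f\|_1(Nh^2)^{k+1}.
$$
Suppose that $|F-f_N|<h^{2k+2}$ on at least three quarters of $I_N$. By (\ref{surr}), $|E_0|\le CN^{k+1}h^{2k+2}$ on the same set. For $|\alpha|=2k$, the derivative $\partial^\alpha\bar f$ is the constant $\partial^\alpha f_N(0)$. So Lemma \ref{Lder} gives a point $X_0$ with
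$$
\max_{|\alpha|=2k}|\partial^\alpha F^{X_0}(X_0)-\partial^\alpha f_N(0)|\le CN^{2kK_1+k+1}h^2=CN^{-9k-1}.
$$
This contradicts (\ref{jet}) for large $N$. Theorem \ref{T1} follows with $K=(2k+2)K_2$. $\Box$

\medskip
For the polynomial $P_G$ itself there is no truncation error, so the same argument applies to every translate of $I_N$ inside $\Omega_N$. The translates by points of $(1-\sqrt Nh)\Omega_N$ all qualify, and the relative volume of this set tends to $1$. Averaging over them shows that $|F-P_G|\ge N^{-K}$ on at least a fifth of the whole domain $\Omega_N$.

\subsection{Proof of Theorem \ref{T2}}

Let $S,t\ge1$. An \emph{$(S,t)$-formula} of level $0$ is an entry of $X$. One of level $j$ is a sum of at most $S$ terms $\omega\,y_1\cdots y_{t'}$, where $|\omega|\le1$, $1\le t'\le t$, and each $y_i$ is an $(S,t)$-formula of level $j-1$. We also require that the sum be bounded in modulus by $1$ on $\Omega_N$. Using one term with one factor, a formula of level $j$ can be regarded as one of level $j+1$. The following lemma is proved in Section \ref{S5}.

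\begin{lemma}\label{Lstruct}
Let $a\ge2$, $L\ge1$ and $A_0=2a^{L+1}$. If $G$ contains no $a$-fold nest of height $L$, then $P_G$ is an $(N^{A_0},2|G|)$-formula of level $L$. The number of such diagrams with at most $k$ bonds is at most $C^k$, with $C=C(a,L)$.
\end{lemma}

Formulas are turned into tree nets as follows. Suppose that, for each $t'\le t$, a shallow gate with at most $g$ neurons computes the product within $\delta$ on $[-2,2]^{t'}$. Replace every product by its gate, and give each neuron of the gate its own copy of the nets for the factors. Sums are absorbed in the affine combinations.

Let $n_j$ bound the number of parameters, and $e_j$ the error, at level $j$. Then $n_0=1$, $e_0=0$, and as long as $e_{j-1}\le1$,
$$
n_j\le Sg(2+tn_{j-1}),\qquad e_j\le S(\delta+t2^{t-1}e_{j-1}).
$$
Hence a formula of level $L$ gives a tree net of depth $L$ with
\begin{equation}\label{conv}
n_L\le(3Stg)^L,\qquad e_L\le(St2^t)^L\delta,
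\end{equation}
provided that the last quantity is at most $1$. The number of neurons is also at most $n_L$.

\medskip
{\bf Proof of Theorem \ref{T2}.} Since $L>\nu(f)$, there is $a$ such that no diagram of $f$ contains an $a$-fold nest of height $L$. Put $A=2A_0L$ and $\kappa=L^{-1}\min(1,1/(2r))$. For $0<\varepsilon<1$ and some $R>1$ to be chosen, let
$$
k=\left\lceil\frac{\log(2\|f\|_R/\varepsilon)}{\log R}\right\rceil.
$$
The diagrams with more than $k$ bonds contribute at most $R^{-k}\|f\|_R\le\varepsilon/2$ to $f_N$.

To each remaining diagram apply Lemma \ref{Lstruct}, (\ref{conv}) and Proposition \ref{P3}, with
$$
S=N^{A_0},\qquad t=2k,\qquad\delta=\frac{\varepsilon}{2\|f\|_1(St2^t)^L}.
$$
Add the resulting nets with the coefficients $c_G$, and add $c_\emptyset$. This gives a tree net of depth $L$ within $\varepsilon$ of $f_N$.

The sizes and parameters of the gates are at most $g=C_5^kN^{A_0L\kappa}\varepsilon^{-\kappa}$. Their inner weights are $\pm1$, so the parameters of the whole net are bounded by $\|f\|_1tg$. There are at most $C^k$ diagrams. Therefore the number of parameters and their moduli are both at most
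$$
C_6^kN^{A_0L(1+L\kappa)}\varepsilon^{-L\kappa}\le C_6^kN^A\varepsilon^{-1/(2r)},
$$
where $C_6>1$ does not depend on $R$. With $R=C_6^{2r}$, this is at most $C_7N^A\varepsilon^{-1/r}$. For $n>C_7N^A$, take $\varepsilon=(C_7N^A/n)^r$. For smaller $n$, take the zero net and enlarge $C_r$. $\Box$

\subsection{Proof of Theorem \ref{T3}}

Let $L>\nu(\mathcal G)$. By Lemma \ref{Lstruct}, there is one $A_0$ such that every $P_G$, $G\in\mathcal G$, is an $(N^{A_0},2|G|)$-formula of level $L$. For each $t$ choose $\theta$ with $\phi^{(t)}(\theta)\ne0$. By Taylor's formula, as in \cite{LTR},
$$
y_1\cdots y_t=\lim_{h\to0}\frac1{(2h)^t\phi^{(t)}(\theta)}\sum_{\sigma\in\{\pm1\}^t}\sigma_1\cdots\sigma_t\,\phi(\theta+h\,\sigma\cdot y)
$$
uniformly on $[-2,2]^t$. So (\ref{conv}) applies with $g=4^{|G|}$ and every small $\delta$. This realizes $P_G$ by tree nets with $C_GN^{A_0L}$ neurons.

Now let $L\le\nu(\mathcal G)$, and suppose that $\mathcal G$ is realizable at depth $L$ with exponent $A$. Choose an integer $Q>AL^2$ and a diagram $G\in\mathcal G$ such that Proposition \ref{P2} applies to $f=P_G$. Fix $N$ so large that (\ref{jet}) holds for all nets with at most $n=C_GN^A$ neurons.

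These nets have finitely many architectures. For each of them, $\partial^\beta(F-P_G)$ is a definable function of the input and the parameters jointly. In an o-minimal structure, the members of a definable family of subsets of $\R$ have a uniformly bounded number of connected components \cite[Chapter 3]{vdD}. Apply this to the zero sets of the derivatives of order at most $2|G|$ on axis-parallel lines. It follows that the functions $E_\beta=\partial^\beta(F-P_G)$ satisfy the hypothesis of Lemma \ref{Lder} on a fixed cube in $\Omega_N$, with one $J$ for all $F\in\mathcal H_{L,n,\infty}$.

The derivatives of $P_G$ of order $2|G|$ are constant. So if $F$ is close enough to $P_G$, Lemma \ref{Lder} contradicts (\ref{jet}). Hence $\dist(P_G,\mathcal H_{L,n,\infty})>0$, contrary to realizability. $\Box$

\subsection{Proof of Theorem \ref{T4}}

Recall that $\mathcal E(F)-\mathcal E(f_\rho)=\|F-f_\rho\|_\rho^2$, the squared $L_2$ norm for the distribution of $X$. We use the standard oracle inequality for least squares with bounded outputs \cite[Theorem 11.4 and the proof of Theorem 11.5]{Gyorfi}. If $f_D$ minimizes the empirical risk over a class $\mathcal H$, then
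$$
E\|\pi_Mf_D-f_\rho\|_\rho^2\le C_M\frac{1+\log\mathcal N(c_M/m,\mathcal H)}m+2\inf_{F\in\mathcal H}\|F-f_\rho\|_\rho^2,
$$
where $\mathcal N$ is the covering number in the uniform norm and $c_M,C_M>0$ depend only on $M$.

In (i) we have $N^2\le n\le2m$. The layer sizes and the positions of the nonzero parameters of a net in $\mathcal T_{L,n}$ can be chosen in at most $n^{Cn}$ ways. For each choice, the map from the parameters in $[-n,n]^n$ to $L_\infty(\Omega_N)$ has Lipschitz constant at most $n^C$, because $\phi$ and $\phi'$ are bounded and $L$ is fixed. Hence $\log\mathcal N(c_M/m,\mathcal T_{L,n})\le Cn\log m$. By Theorem \ref{T2}, the expected excess risk is at most
$$
C\,\frac{n\log m}m+2C_r^2\left(\frac{N^A}n\right)^{2r},
$$
and the choice of $n$ gives (i).

For (ii), note that $|f_N|\le M-1$. So $|\pi_MF-f_N|\ge\min(1,|F-f_N|)$, and Theorem \ref{T1} gives the bound. $\Box$

\section{Proof of Lemma \ref{Lstruct}}\label{S5}

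Let $G$ contain no $a$-fold nest of height $L$. By (\ref{path}), its paths have fewer than $\ell:=2a^L$ nodes. Fix a depth-first search forest of $G$. Every leg joins a node to one of its ancestors, and every path from a root has fewer than $\ell$ nodes. We need the following packing and covering property, which is standard for tree decompositions \cite{RS}.

\begin{lemma}\label{LEP}
Let $\mathcal F$ be a family of nonempty connected sets of nodes of $G$, with no $a$ pairwise disjoint members. Then some set of at most $a\ell=A_0$ nodes meets every member of $\mathcal F$.
\end{lemma}

{\bf Proof.} Define the depth of a set to be the least depth of its nodes in the forest. Choose $H\in\mathcal F$ of greatest depth, a node $u\in H$ of that depth, and let $W_u$ be the path from the root to $u$. The set $H$ is connected and contains no proper ancestor of $u$, so it consists of $u$ and descendants of $u$.

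Suppose that $H'\in\mathcal F$ meets $H$ but not $W_u$. Then it contains a proper descendant of $u$. Every neighbour of such a node is a proper descendant of $u$ or lies in $W_u$. So $H'$ consists of proper descendants of $u$ and is deeper than $H$, which is impossible.

Remove from $\mathcal F$ all members that meet $W_u$, and repeat. The chosen sets are pairwise disjoint, so the process stops after fewer than $a$ steps. The union of the paths $W_u$ meets every member. $\Box$

\medskip
{\bf Proof of Lemma \ref{Lstruct}.} Let $U$ be a nonempty set of nodes, containing $v(U)$ points, and fix the indices $\iota(u)$ of the nodes outside $U$. Define
$$
P_U:=N^{-v(U)}\sum_{\iota|_U}\ \prod_{\lambda\ {\rm incident\ to}\ U}X_{\iota(p(\lambda)),\,\iota(b(\lambda))}.
$$
Summing first over the bonds in $U$ writes $P_U$ as an average of products of inner products and entries of $X$. So $|P_U|\le1$ on $\Omega_N$.

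We claim the following for $1\le j\le L$. If $U$ is connected or is the set of all nodes, and $U$ contains no $a$-fold nest of height $j$, then $P_U$ is an $(N^{A_0},2|G|)$-formula of level $j$.

For $j=1$, the set $U$ has fewer than $a$ bonds, and hence at most $3a\le A_0$ nodes. The definition of $P_U$ is then a formula of level $1$.

Let $j\ge2$. Apply Lemma \ref{LEP} to the cells of level $j$ contained in $U$. We obtain $W\subset U$ with $|W|\le A_0$ that meets all of them. No connected component $U'$ of $U\setminus W$ is a cell of level $j$. So, by Definition \ref{Dnest}, none contains an $a$-fold nest of height $j-1$. Different components have no incident leg in common, and therefore
$$
P_U=N^{-v(W)}\sum_{\iota|_W}\ \prod_\lambda X_{\iota(p(\lambda)),\,\iota(b(\lambda))}\ \prod_{U'}P_{U'},
$$
where $\lambda$ runs over the legs incident to $W$ but not to $U\setminus W$. The sum has at most $N^{A_0}$ terms. Each factor accounts for at least one leg, so each term has between $1$ and $2|G|$ factors. By induction, all factors are formulas of level $j-1$. This proves the claim. Taking $j=L$ and all the nodes gives the first assertion of the lemma.

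Finally, a diagram with at most $k$ bonds has $i\le3k$ nodes, and there are at most $4^i$ rooted forests with $i$ nodes. Given the forest, $G$ is determined by the kind of each node and by the number of legs ($0$, $1$ or $2$) that join it to each of its fewer than $\ell$ ancestors. The number of diagrams is thus at most $\sum_{i\le3k}(8\cdot3^\ell)^i\le C^k$. $\Box$

\end{document}
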